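\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\def\M{\mathcal{M}}
\def\X{\mathcal{X}}
\def\Z{\mathcal{Z}}
\def\cL{\mathcal{L}}
\def\cO{\mathcal{O}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}

\title[A Sharp Landmark Threshold]{A Sharp Landmark Threshold for Alternating Diffusion on Closed Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Landmark Alternating Diffusion (LAD) fuses two sensors by a random walk that passes through a small landmark set. We ask whether randomly placed landmarks can trap this walk even when every kernel window contains polynomially many of them. On a closed curve they can. With $n$ samples, $m$ landmarks, bandwidth $\epsilon$ and two sensors that induce different metrics, we prove that LAD is spectrally consistent if and only if $m\epsilon^{2/3}\to\infty$ and $mn\epsilon^{3/2}\to\infty$. At the threshold, LAD converges to a diffusion in a Brownian potential with an explicit variance. Below the threshold, the walk freezes. When the two metrics agree, the threshold disappears.
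\end{abstract}

\maketitle

\section{Introduction}

Alternating diffusion (AD) \cite{LT,TW} extracts the geometry shared by two sensors by composing their diffusion matrices. To lower its cost, Yeh, Wu, Talmon and Tsui \cite{YWTT} introduced \emph{Landmark Alternating Diffusion} (LAD), which builds on the single-sensor algorithm ROSELAND \cite{SW}. One step of LAD moves from a sample to a landmark with the kernel of one sensor, and returns to a sample with the kernel of the other. Landmarks have since been used for vector diffusion maps \cite{YWWT}, and their placement for a single kernel is studied in \cite{Sch}.

Suppose the common manifold is a closed curve, as in most simulations of \cite{YWTT}. The pointwise convergence theorem there requires $m\gg\epsilon^{-5/2}\log n$ landmarks, and the accompanying experiments suggest the exponent $3/2$. The latter is also the scale in the general pointwise theory of graph Laplacians \cite{THJ}. Eigenpairs can converge with far fewer points. For symmetric kernels, variational methods work close to the connectivity scale \cite{GGHS}, which on a curve would mean $m\approx\epsilon^{-1/2}$. These methods rely on reversibility, and LAD is not reversible. This raises a question that, to our knowledge, has not been considered: \emph{can the disagreement between the sensors turn the randomness of the landmarks into a force that traps the diffusion?}

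We show that it can, and we determine exactly when. The exponents have a simple explanation. In a window of length $\sqrt\epsilon$, the landmark density has a relative fluctuation $\delta_\Z=(m\sqrt\epsilon)^{-1/2}$. One landmark, or a pair of landmarks, is congruent to its mirror image and exerts no net push. A triple of landmarks is not, and it gives a push of size $\delta_\Z^3$. Over $\epsilon^{-1/2}$ windows these pushes add up to a random potential of variance $m^{-3}\epsilon^{-2}$. A pair consisting of a landmark and a sample also has an orientation, and it contributes $(mn)^{-1}\epsilon^{-3/2}$. We compute the coefficients of both terms, show that they vanish only where the two metrics agree, and show that all other terms are negligible.

Trapping by a one-dimensional random potential was discovered by Sinai \cite{Si}, and our critical limit is a periodic version of Brox's diffusion \cite{Br}. Nearest-neighbor walks in weak i.i.d.\ environments are known to converge to it \cite{Se,GGT}. The closest methodological precedent is the work of Bolthausen and Goldsheid \cite{BG}, who construct a potential for walks with bounded jumps in i.i.d.\ environments. From these works we borrow the idea of reading the potential off a harmonic function. That asymmetry together with irreversibility produces a current is the ratchet effect \cite{Re}. These results do not cover LAD, where a step reaches a diverging number of points and the leading part of the random drift cancels.

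Section \ref{sec:lad} recalls the algorithm. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}.

\section{Background on Landmark Alternating Diffusion (LAD)}\label{sec:lad}

Samples $x_1,\dots,x_n$ and landmarks $z_1,\dots,z_m$ on a manifold $\M$ are observed through two embeddings $\iota^{(1)},\iota^{(2)}$ into Euclidean spaces. For $\ell=1,2$, put
\[
K^{(\ell)}(x,y)=\exp\Big(-\frac{\|\iota^{(\ell)}(x)-\iota^{(\ell)}(y)\|^2}{2\epsilon}\Big),\qquad \mathbf W^{(\ell)}_{ik}=K^{(\ell)}(x_i,z_k).
\]
A fixed ratio between two bandwidths can be absorbed into the embeddings. Given $\alpha\in[0,1]$, the \emph{LAD matrix} $\bar{\mathbf M}_\alpha$ is obtained from
\[
\mathbf W^{(1)}\operatorname{diag}\big(\mathbf W^{(2)\top}\mathbf W^{(2)}\mathbf 1_m\big)^{-\alpha}\mathbf W^{(2)\top}
\]
by dividing each row by its sum.

Let $\nu_\X,\nu_\Z$ be the empirical measures of the samples and the landmarks, and write $K[\nu](x)=\int K(x,y)\nu(dy)$. The LAD matrix extends to the Markov operator
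\begin{equation}\label{eq:T}
Tf=\frac{K^{(1)}\big[w\,K^{(2)}[f\nu_\X]\,\nu_\Z\big]}{K^{(1)}\big[w\,K^{(2)}[\nu_\X]\,\nu_\Z\big]},\qquad
w=\Big(K^{(2)}\big[K^{(2)}[\nu_\Z]\,\nu_\X\big]\Big)^{-\alpha}.
\end{equation}
Since $Tf$ depends only on the values $f(x_i)$, the nonzero eigenvalues of $T$ and $\bar{\mathbf M}_\alpha$ agree with multiplicity, and the eigenfunctions restrict to the eigenvectors. We study the resolvent
\[
\widehat R_\epsilon=\Big(I-\frac{T-I}{\epsilon}\Big)^{-1}=\frac{\epsilon}{1+\epsilon}\sum_{j\ge0}(1+\epsilon)^{-j}T^j,
\]
which is a contraction in the supremum norm $\|\cdot\|$.

\section{Asymptotic Analysis of LAD on a Closed Curve}\label{sec:main}

\subsection{Manifold Setting}

Let $\M$ be a circle and let the embeddings be smooth. Set $a_\ell=\|d\iota^{(\ell)}/dx\|^{-2}$. We choose the coordinate $x\in\R/L\mathbb Z$ so that
\[
a_1+a_2=1 .
\]
The two induced metrics differ precisely on the open set $\cO=\{a_1\ne a_2\}$.

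\begin{assumption}\label{asp}
\begin{enumerate}
\item The samples and the landmarks are two independent i.i.d.\ families, with smooth positive densities $p$ and $q$ with respect to $dx$.
\item We have $\epsilon\to0$ and $\epsilon^{-1/2-\gamma}\le m\le n\le\epsilon^{-1/\gamma}$ for a fixed, arbitrarily small $\gamma>0$.
\end{enumerate}
\end{assumption}

A \emph{potential} is a real function $U\in C[0,L]$ with $U(0)=0$, extended by $U(x+L)=U(x)+U(L)$. It defines the generator
\[
\cL_Uf=\tfrac12e^{U}(e^{-U}f')'
\]
on those $f\in C^1(\M)$ for which $e^{-U}f'$ is $C^1$. Write $R_U=(I-\cL_U)^{-1}$. In our coordinate, the population limit of LAD is $\cL_{U_0}$, where
\begin{equation}\label{eq:U0}
-\tfrac12U_0'=a_1\Big(\log\big[(pq)^{1-\alpha}a_2^{1/2-\alpha}\big]\Big)'+a_2(\log p)' .
\end{equation}
We derive this directly in Lemma \ref{lem:ric}.

\begin{definition}
LAD is \emph{spectrally consistent} if $\widehat R_\epsilon\to R_{U_0}$ in probability, in the operator norm on $C^1(\M)$. It \emph{recovers an eigenpair} at an eigenvalue $\mu$ of $-\cL_{U_0}$ if $T$ has eigenpairs $(\lambda,f)$ with $\|f\|=1$ such that $(1-\lambda)/\epsilon\to\mu$ and the uniform distance from $f$ to $\ker(\cL_{U_0}+\mu)$ tends to zero, both in probability.
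\end{definition}

The operators $R_U$ are compact. Norm convergence to a compact operator implies convergence of its nonzero eigenvalues, with algebraic multiplicity, and of their spectral projections \cite[Section IV.3]{Ka}. Spectral consistency therefore gives the recovery of every eigenpair, with no spurious eigenvalues within $O(\epsilon)$ of $1$.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{asp} holds and $\cO\neq\emptyset$. For every $\alpha\in[0,1]$, LAD is spectrally consistent if and only if
\begin{equation}\label{eq:cond}
\Lambda^2:=\frac1{m^3\epsilon^2}+\frac1{mn\epsilon^{3/2}}\longrightarrow0 .
\end{equation}
If \eqref{eq:cond} fails, LAD recovers no eigenpair with $\mu\ne0$.
\end{theorem}

\begin{corollary}
Suppose $\cO\ne\emptyset$, $m=\lceil n^\beta\rceil$ and $\epsilon=n^{-s}$, where $0<\beta\le1$ and $0<s<2\beta$. Then LAD is spectrally consistent if and only if
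\[
s<\min\{3\beta/2,\ 2(1+\beta)/3\}.
\]
\end{corollary}

Triples of landmarks thus decide the outcome when $\beta<4/5$, and landmark--sample pairs decide it when $\beta>4/5$. For comparison, the pointwise theorem of \cite{YWTT} covers $s<2\beta/5$.

To describe the failure of consistency, fix $x\in\M$ and put
\[
g_\ell(k)=e^{-a_\ell(x)k^2/2},\qquad g=g_1g_2=e^{-k^2/2},\qquad F=\frac{1-\alpha g_2^2}{1-g}.
\]
For $k\in\R$ and $k_1+k_2+k_3=0$, define
\begin{align*}
N_2&=k\big[a_2g_2(1-g_1^2)-a_1g_1(1-g_2^2)\big](k),\\
N_3&=a_1\sum k_1g_1(k_1)\,[1-g(k_2)]\,[g_2(k_3)-g_1(k_3)]\,[g_2(k_1)g_1(k_3)-g_1(k_2)],
\end{align*}
where the sum runs over the six permutations of $(k_1,k_2,k_3)$. Set
\[
\sigma_2^2(x)=\frac2\pi\int(N_2F)^2dk,\qquad
\sigma_3^2(x)=\frac1{6\pi^2}\iint\big(N_3F(k_1)F(k_2)F(k_3)\big)^2dk_1dk_2 .
\]
By Lemma \ref{lem:coef}, both are finite, and both are positive exactly on $\cO$. Given a standard Brownian motion $\mathsf B$, let
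\[
W_{A,B}(x)=\int_0^x\Big(A\frac{\sigma_3^2}{q^3}+B\frac{\sigma_2^2}{pq}\Big)^{1/2}d\mathsf B,\qquad 0\le x\le L .
\]

\begin{theorem}\label{thm:crit}
Suppose Assumption \ref{asp} holds and $\cO\neq\emptyset$.
\begin{enumerate}
\item[(a)] If $m^{-3}\epsilon^{-2}\to A<\infty$ and $(mn)^{-1}\epsilon^{-3/2}\to B<\infty$, then $\widehat R_\epsilon$ converges in law, in the operator norm on $C^1(\M)$, to $R_{U_0+W_{A,B}}$.
\item[(b)] If $\Lambda\to\infty$, the walk freezes on $\cO$. That is, for every $f\in C(\M)$, $x\in\cO$ and $t>0$, both $T^{\lfloor t/\epsilon\rfloor}f(x)$ and $\widehat R_\epsilon f(x)$ converge to $f(x)$ in probability.
\item[(c)] If $\Lambda/\log(1/\epsilon)\to\infty$, then for all fixed $J$ and $b$, with probability tending to one, $\bar{\mathbf M}_\alpha$ has at least $J$ eigenvalues within $\epsilon^b$ of $1$.
\end{enumerate}
\end{theorem}

In case (c), the spectrum reports arbitrarily many clusters on a connected, densely sampled curve. Increasing $\alpha$ lowers $\sigma_2$ and $\sigma_3$ on $\cO$, but never makes them vanish.

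The simplest example is a pair of circles of different radii, with uniform $p$ and $q$, so that $\cL_{U_0}=\frac12\partial_x^2$. If $A+B>0$, then $W_{A,B}$ is a multiple of Brownian motion, and it is uniformly close to $U(x)=x$ with positive probability. For this $U$, the eigenvalues of $-\cL_U$ are $\frac12(k^2+ik)$ with $k\in2\pi\mathbb Z/L$. Hence, at the threshold, the first nontrivial eigenvalues of the limit are nonreal with positive probability, although the population operator is self-adjoint.

Finally, the landmark threshold needs both different sensors and random landmarks.

\begin{theorem}\label{thm:exc}
LAD is spectrally consistent in each of the following cases.
\begin{enumerate}
\item[(a)] Assumption \ref{asp} holds and $\cO=\emptyset$.
\item[(b)] The landmarks are the quantiles defined by $\int_0^{z_k}q=k/m$, the rest of Assumption \ref{asp} holds, and $n\ge\epsilon^{-2/3-\gamma}$.
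\end{enumerate}
\end{theorem}

\section{Proof of the Main Theorems}\label{sec:proof}

We first construct, for a fixed configuration of points, a potential $U$ such that $\widehat R_\epsilon$ is close to $R_U$. We then expand $U$ in the sampling fluctuations and find its limit law. Throughout, $h=\sqrt\epsilon$ is small, the constants $c,C$ do not depend on $h,m,n$, and $A\prec B$ means $|A|\le C\log^C(1/h)\,B$.

\subsection{Rescaling and freezing}

We lift to the line and use the variable $X=x/h$. Fix a smooth even $\vartheta\ge0$, supported in $[-2L/3,2L/3]$, with $\sum_j\vartheta(\cdot+jL)=1$. In \eqref{eq:T}, replace $K^{(\ell)}$ by $\mathsf k_\ell(X,Y)=\vartheta(hX-hY)K^{(\ell)}(hX,hY)$, and replace the empirical measures by
\begin{align*}
\nu_\Z&=\frac1{mh}\sum_{k,j}\delta_{(z_k+jL)/h}=:q(hX)(dX+\zeta),\\
\nu_\X&=\frac1{nh}\sum_{i,j}\delta_{(x_i+jL)/h}=:p(hX)(dX+\xi).
\end{align*}
The result is a Markov operator $T_\omega$ on the line, where $\omega=(\zeta,\xi)$. It equals $T$ on periodic functions. We use the same formula for any small pair $\omega$ of complex Radon measures.

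The \emph{frozen} operator $T^x_\omega$ is obtained by replacing $\mathsf k_\ell$ with $\exp(-(X-Y)^2/2a_\ell(x))$, and $p(h\cdot),q(h\cdot)$ with the constants $p(x),q(x)$. Since $a_1+a_2=1$, the operator $T_0^x$ is the standard Gaussian convolution $P$ for every $x$.

Let $|\zeta|(X)$ be the supremum of $|\int f\,d\zeta|$ over all $f$ supported in $[X-1,X+1]$ with $\|f\|_{C^2}\le1$, and put $|\omega|=|\zeta|+|\xi|$. For a function or a measure $v$, set
\[
\|v\|=\sup_Y|v|(Y),\qquad \|v\|_X=\sup_Ye^{-|X-Y|/4}|v|(Y).
\]
A bound $|v_1|(X)\le C\|v_2\|_X$ for all $X$ implies $\|v_1\|_X\le C\|v_2\|_X$ for all $X$. ``Holomorphic in $\omega$'' means holomorphic on finite-dimensional subspaces.

\begin{lemma}\label{lem:ker}
For small $\|\omega\|$ and $\|\omega'\|$, we have
\[
T_\omega f(X)=\int t_\omega(X,Y)f(Y)\,(dY+\xi(dY)),
\]
with $t_\omega$ holomorphic in $\omega$, and likewise for $T^x_\omega$. The four kernels
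\[
t_\omega,\qquad t_\omega-t_{\omega'},\qquad t_\omega-t^x_\omega,\qquad t^x_\omega-t^{x'}_\omega
\]
and their derivatives up to order four are bounded by $Ce^{-c(X-Y)^2}$ times, respectively,
\[
1,\qquad \|\omega-\omega'\|_X,\qquad h+|hX-x|,\qquad |x-x'| .
\]
The first two bounds also hold for the frozen kernels.
\end{lemma}

\begin{proof}
On $|x-y|\le2L/3$, the ratio $\|\iota^{(\ell)}(x)-\iota^{(\ell)}(y)\|^2/(x-y)^2$ is smooth and bounded below, and it equals $1/a_\ell(x)$ on the diagonal. Hence all derivatives of $\mathsf k_\ell$ have Gaussian bounds. Those of its difference from the frozen kernel have the extra factor $h+|hX-x|$. A partition of unity gives
\[
\Big|\int f\,d\zeta\Big|\le C\sum_{j\in\mathbb Z}|\zeta|(j)\,\|f\|_{C^2[j-1,j+1]},
\]
and the same for $\xi$. Therefore the base of the power in $w$ and the denominator in \eqref{eq:T} have bounded derivatives. They lie within $C\|\omega\|$ of their values at $\omega=0$, which are bounded below. Now
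\[
t_\omega(X,Y)=\frac{p(hY)\int\mathsf k_1(X,Z)\,w(Z)\,\mathsf k_2(Z,Y)\,\nu_\Z(dZ)}{\mathsf k_1\big[w\,\mathsf k_2[\nu_\X]\,\nu_\Z\big](X)} .
\]
The bounds follow by changing one factor at a time. The Gaussian tails absorb the polynomial and exponential weights.
\end{proof}

\subsection{The potential of a fixed configuration}

Let $S$ and $D=(1-\partial^2)S$ be the Fourier multipliers with symbols $(1-g)/k^2$ and $(1+k^2)(1-g)/k^2$. Then $(P-I)f=Sf''$, and $S$ is convolution with a positive kernel of mass $1/2$ and Gaussian tails. The symbol of $D^{-1}$ is
\[
1-\frac1{1+k^2}+\frac{k^2g}{(1+k^2)(1-g)} .
\]
The last term is analytic for $|\operatorname{Im}k|<1$, with Gaussian decay. Thus $D^{-1}-I$ has a kernel of size $O(e^{-|X|/2})$, and $\|D^{-1}v\|_X\le C\|v\|_X$.

For a bounded continuous function $\rho$, put
\[
u_X(Y)=\int_X^Y\exp\Big(\int_X^t\rho\Big)dt .
\]
This solves $u''=\rho u'$, and changing $X$ changes it by an affine map.

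\begin{lemma}\label{lem:ric}
For small $\|\omega\|$, there is a unique $\rho=\rho[\omega]$ of small norm such that $T_\omega u_X=u_X$. It is holomorphic in $\omega$, and $\|\rho\|\le C(\|\omega\|+h)$. The frozen operator has an analogous solution $\rho^x[\omega]$, with $\rho^x[0]=0$. Moreover,
\begin{gather}
\big|\rho^x[\omega]-\rho^{x'}[\omega']\big|(X)\le C\big(\|\omega-\omega'\|_X+|x-x'|\big),\label{eq:loc}\\
\rho[\omega](X)=hU_0'(hX)+\rho^{hX}[\omega](X)+O(h\|\omega\|+h^2).\label{eq:freeze}
\end{gather}
\end{lemma}

\begin{proof}
With $u=u_0$, define
\begin{align*}
G(\rho,\omega)(X)&=\frac{(1-\partial^2)(T_\omega u-u)}{u'}(X)\\
&=\rho(X)+\int\big[(1-\partial_X^2)t_\omega(X,Y)\big]\,u_X(Y)\,(dY+\xi(dY)).
\end{align*}
We have $|T_\omega u-u|\le Ce^{\|\rho\||X|}$. So, for $\|\rho\|<1$, the equation $G=0$ is equivalent to $T_\omega u=u$.

Suppose $\|\rho\|,\|\tilde\rho\|,\|\omega\|\le r$. Near $Y$, the $C^2$ norm of
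\[
u_X(Y)-\tilde u_X(Y)-\int_X^Y(Y-s)(\rho-\tilde\rho)(s)\,ds
\]
is at most $Cr\|\rho-\tilde\rho\|_Xe^{2|X-Y|}$. By Lemma \ref{lem:ker}, $t_\omega$ differs from the kernel of $P$ by $O(r+h)$. Hence
\begin{equation}\label{eq:lin}
\|G(\rho,\omega)-G(\tilde\rho,\omega)-D(\rho-\tilde\rho)\|_X\le C(r+h)\|\rho-\tilde\rho\|_X .
\end{equation}
Also $\|G(0,\omega)\|\le C(\|\omega\|+h)$. For the frozen operator, both bounds hold without $h$.

Fix $r$ small, and then take $\|\omega\|$ and $h$ much smaller. The map $\rho\mapsto\rho-D^{-1}G(\rho,\omega)$ is a contraction of the ball of radius $r$. This gives existence, uniqueness, holomorphy and the norm bound. On that ball, \eqref{eq:lin} also gives
\begin{equation}\label{eq:stab}
\|\rho-\tilde\rho\|_X\le C\|G(\rho,\omega)-G(\tilde\rho,\omega)\|_X .
\end{equation}
Together with Lemma \ref{lem:ker}, this yields \eqref{eq:loc} and $|\rho[\omega](X)-\rho^{hX}[\omega](X)|\le Ch$. The last bound holds for $s\omega$ whenever $|s|\le c/\|\omega\|$. The Schwarz lemma in $s$ therefore gives
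\[
\rho[\omega](X)=\rho[0](X)+\rho^{hX}[\omega](X)+O(h\|\omega\|).
\]

It remains to find $\rho[0]$. We have $\|\iota^{(\ell)}(x+t)-\iota^{(\ell)}(x)\|^2=t^2/a_\ell(x+t/2)+O(t^4)$. For smooth $f$ and a smooth weight $v>0$, Laplace's method then gives, in every $C^j$ norm,
\[
\frac{K^{(\ell)}[fv]}{K^{(\ell)}[v]}=f+\epsilon\Big(\frac{a_\ell}2f''+\Big(a_\ell(\log v)'+\frac34a_\ell'\Big)f'\Big)+O(\epsilon^2).
\]
The operator $T_0$ is the composition of two such steps. The weight is $p$ for $\ell=2$. For $\ell=1$ it is proportional to $(pq)^{1-\alpha}a_2^{1/2-\alpha}(1+O(\epsilon))$. Since $a_1'+a_2'=0$, we get $T_0f=f+\epsilon\cL_{U_0}f+O(\epsilon^2)$, with $U_0$ as in \eqref{eq:U0}. Taking $f'=e^{U_0}$ on the line shows that $G(hU_0'(h\cdot),0)=O(h^2)$. Now \eqref{eq:stab} gives \eqref{eq:freeze}.
\end{proof}

For an actual configuration of points, $\rho[\omega]$ is real and periodic, by uniqueness. We define its potential by
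\[
U(x)=\int_0^{x/h}\rho[\omega](X)\,dX .
\]

We need two facts about a general potential $U$. First, $f=R_U\phi$ solves the linear system $f'=e^Uv$, $v'=2e^{-U}(f-\phi)$, with $f(L)=f(0)$ and $v(L)=e^{-U(L)}v(0)$. The maximum principle gives unique solvability and $\|f\|\le\|\phi\|$. By variation of constants, $R_U:C(\M)\to C^1(\M)$ depends continuously on $U$ in operator norm. In particular, $R_U$ is compact on $C^1(\M)$. Second, on any interval $I$, the mean value theorem and an integration give, for real $f$,
\begin{equation}\label{eq:interp}
\sup_I|f'|\le2e^{\operatorname{osc}_IU}\big(\|f\|/|I|+|I|\,\|\cL_Uf\|\big).
\end{equation}

\begin{lemma}\label{lem:op}
Consider a configuration for which $\delta=\|\omega\|+h$ is small. If $f\in C^2(\R)$ and $\psi=f''-\rho f'$ is bounded, then in the variable $X$,
\begin{equation}\label{eq:fact}
(T-I)f=S\psi+O(\delta\|\psi\|),\qquad(1-\partial^2)(T-I)f=D\psi+O(\delta\|\psi\|).
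\end{equation}
Furthermore,
\[
\|\widehat R_\epsilon-R_U\|_{C^1\to C^1}\le C\delta^{1/2}\exp\big(C\max\nolimits_{[0,L]}|U|\big).
\]
\end{lemma}

\begin{proof}
For fixed $X$, Duhamel's formula reads
\[
f(Y)=f(X)+f'(X)u_X(Y)+\int_X^Y\psi(s)u_s(Y)\,ds .
\]
The operator $T-I$ annihilates the first two terms. In the third term, replace $u_s(Y)$ by $Y-s$ and $T$ by $P$. By Lemma \ref{lem:ker} and the bound $\|\rho\|\le C\delta$, this changes both left-hand sides in \eqref{eq:fact}, evaluated at $X$, by $O(\delta\|\psi\|)$. This proves \eqref{eq:fact}.

Return to the variable $x$, in which $\psi=2\epsilon\cL_Uf$. Let $\phi$ be real with $\|\phi\|_{C^1}\le1$, and put $f=R_U\phi$ and $\hat f=\widehat R_\epsilon\phi$. On intervals of length $h/\delta$, the oscillation of $U$ is bounded, so \eqref{eq:interp} gives $h\|f'\|\le C\delta$. Since $\cL_Uf=f-\phi$, the first formula in \eqref{eq:fact} gives $(T-I)f/\epsilon=f-\phi+O(\delta)$. As $\widehat R_\epsilon$ is a contraction, $\|\hat f-f\|\le C\delta$.

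Next, $(T-I)T\hat f=\epsilon T(\hat f-\phi)$. The measure $dY+\xi$ is positive and has bounded mass on unit intervals. So the right-hand side and its second $X$-derivative are $O(\epsilon)$. The second formula in \eqref{eq:fact} and the invertibility of $D$ give $\|\cL_UT\hat f\|\le C$.

Thus $v=T\hat f-f$ satisfies $\|v\|\le C\delta$ and $\|\cL_Uv\|\le C$. Apply \eqref{eq:interp} to $v$ with $|I|=\delta^{1/2}$, and to $f$ with $|I|=1$. The identity $(1+\epsilon)(\hat f-f)=v+\epsilon(\phi-f)$ finishes the proof.
\end{proof}

\subsection{The net push of a few points}

Expand $\rho^x[\zeta,\xi]=\sum_{i+j\ge1}\rho^x_{ij}$, where $\rho^x_{ij}$ has degree $i$ in $\zeta$ and degree $j$ in $\xi$. By uniqueness, $\rho^x$ commutes with translations and changes sign under reflections. Evaluating the associated multilinear form on point masses gives a continuous kernel $B^x_{ij}$ on $\R^{i+j}$, symmetric within each group of variables, such that
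\[
\rho^x_{ij}(X)=\int B^x_{ij}(\mathbf Y-X\mathbf 1)\,\zeta^{\otimes i}\otimes\xi^{\otimes j}(d\mathbf Y).
\]
This representation holds for measures of uniformly bounded local variation, since finite atomic measures approximate them in the norms $\|\cdot\|_X$. Cauchy's estimates and \eqref{eq:loc} show that $|B^x_{ij}(\mathbf Y)|\le C_{ij}e^{-\max|Y_k|/4}$ and that the multilinear forms are Lipschitz in $x$. Put
\[
H^x_{ij}(\mathbf Y)=\int_\R B^x_{ij}(\mathbf Y-X\mathbf 1)\,dX .
\]
This kernel is translation invariant, symmetric within each group, and odd under $\mathbf Y\mapsto-\mathbf Y$.

\begin{lemma}\label{lem:coef}
We have $H^x_{10}=H^x_{01}=H^x_{20}=H^x_{02}=0$, and
\[
\int H^x_{11}(0,t)^2\,dt=\sigma_2^2(x),\qquad 6\iint H^x_{30}(0,s,t)^2\,ds\,dt=\sigma_3^2(x).
\]
Both numbers are positive for $x\in\cO$. For $x\notin\cO$, every $H^x_{ij}$ vanishes.
\end{lemma}

\begin{proof}
A reflection can fix one point or exchange two points, so the first claim follows from oddness.

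For the other claims, let $\zeta$ and $\xi$ be real trigonometric polynomials of small size $s$, with mean zero and a common period. Write $\langle\cdot\rangle$ for the mean over a period. Then $\langle\rho^x_{ij}\rangle$ is a form in their Fourier coefficients. Its symmetric symbol, on frequencies with sum zero, is the Fourier transform of $H^x_{ij}(0,\cdot)$. Since the period is arbitrary, these means determine $H^x_{ij}$.

\emph{Step 1: a cell problem.} Let $P_\ell$ be Gaussian convolution with variance $a_\ell(x)$. Let $1+\eta$ be the function $w(1+\zeta)(1+P_2\xi)$, normalized to have mean one. Then
\begin{equation}\label{eq:eta}
\eta=(I-\alpha P_2^2)\zeta+(1-\alpha)P_2\xi+O(s^2).
\end{equation}
The operator $T^x_\omega$ first applies $f\mapsto P_2[(1+\xi)f]/(1+P_2\xi)$, and then applies $f\mapsto P_1[(1+\eta)f]/(1+P_1\eta)$. We seek periodic $\chi,\tilde\chi$ with $\langle\chi\rangle=0$, and a constant $\kappa$, such that these two maps send
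\[
X+\chi\ \longmapsto\ X+\tilde\chi\ \longmapsto\ X+\chi+\kappa .
\]
Since $P_\ell[Xf]=XP_\ell f+a_\ell(P_\ell f)'$, the equations are
\begin{align*}
\tilde\chi-P_2\chi&=a_2(P_2\xi)'+P_2[\xi\chi]-\tilde\chi P_2\xi,\\
\chi-P_1\tilde\chi+\kappa(1+P_1\eta)&=a_1(P_1\eta)'+P_1[\eta\tilde\chi]-\chi P_1\eta .
\end{align*}
This linear system is invertible at $\eta=\xi=0$. It therefore has a unique solution, which is analytic in $(\eta,\xi)$ and is $O(s)$ in $C^2$. Averaging and adding the two equations gives
\begin{equation}\label{eq:kappa}
\kappa=\langle\eta\,(\tilde\chi-P_1\chi)\rangle+\langle\xi\,(\chi-P_2\tilde\chi)\rangle .
\end{equation}

The function $\tilde\rho=\chi''/(1+\chi')$ has mean zero, and for the frozen operator $G(\tilde\rho,\omega)=\kappa/(1+\chi')$. Since $D1=1/2$, the frozen version of \eqref{eq:lin} gives $\tilde\rho-\rho^x=2\kappa+O(s|\kappa|)$. Hence
\begin{equation}\label{eq:mean}
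\langle\rho^x[\omega]\rangle=-2\kappa\,(1+O(s)).
\end{equation}

If $a_1=a_2$, then $T^x_\omega$ is reversible on the line with respect to the periodic density $(1+\xi)(1+P_1\eta)$. The mean increment of $X+\chi$ under this density vanishes by antisymmetry. So $\kappa=0$, and all $H^x_{ij}$ vanish.

\emph{Step 2: the two symbols.} To first order, at each nonzero frequency,
\[
\hat\chi=\frac{ik\,(a_1g_1\hat\eta+a_2g\hat\xi)}{1-g},\qquad
\hat{\tilde\chi}=\frac{ik\,(a_2g_2\hat\xi+a_1g\hat\eta)}{1-g}.
\]
These multipliers are skew-adjoint. The $\eta\eta$ and $\xi\xi$ terms of \eqref{eq:kappa} therefore vanish, and its quadratic part is $\langle\eta\,M\xi\rangle$, where $M$ has symbol $iN_2/(1-g)$. By \eqref{eq:eta} and \eqref{eq:mean}, $|\hat H^x_{11}|=2|N_2|F$.

Now take $\xi=0$. Then $\tilde\chi=P_2\chi$ and $\kappa=\langle\chi\,(P_2-P_1)\eta\rangle$, which has no quadratic part. The terms $\chi^{(1)},\chi^{(2)}$ of first and second order in $\eta$ satisfy
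\[
(I-P)\chi^{(2)}=P_1[\eta P_2\chi^{(1)}]-\chi^{(1)}P_1\eta .
\]
So the cubic part of $\kappa$ is
\[
\sum_{k_1+k_2+k_3=0}\frac{ia_1k_1g_1(k_1)}{1-g(k_1)}\big[g_2(k_1)g_1(k_3)-g_1(k_2)\big]\frac{g_2(k_3)-g_1(k_3)}{1-g(k_3)}\prod_{j=1}^3\hat\eta(k_j).
\]
Only the linear part of \eqref{eq:eta} enters at this order. Symmetrizing gives
\[
|\hat H^x_{30}|=\tfrac13|N_3|F(k_1)F(k_2)F(k_3).
\]
Plancherel's theorem now yields the two formulas.

\emph{Step 3: positivity.} Let $a_1\ne a_2$. We have
\[
N_2=2kg\,\big[a_2\sinh(a_1k^2/2)-a_1\sinh(a_2k^2/2)\big].
\]
This is nonzero for $k\ne0$, because $\sinh(t)/t$ is strictly increasing for $t>0$. For $N_3$, write $a=a_1\in(0,1)$ and $y=e^{-t^2/2}$. Direct substitution gives
\begin{align*}
\frac{N_3(t,t,-2t)}{2at}={}&(1-y^4)\big(y^2-y^{1+2a}-y^{1+4a}+y^{6a}\big)\\
&+(1-y)\big(y^5-y^{1+8a}-y^{4-2a}+y^{6a}\big)\\
&-2(1-y)\big(y^5-y^{4+2a}-y^{1+4a}+y^{6a}\big)\\
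={}&y^2-y^{1+2a}+O\big(y^{1+4a}+y^{4-2a}\big).
\end{align*}
Since $a\ne1/2$, this is nonzero for large $t$. Finally, $F>0$ away from zero.
\end{proof}

\subsection{The law of the potential}

\begin{lemma}\label{lem:law}
Under Assumption \ref{asp}, $\|\omega\|\to0$ in probability, and uniformly on $[0,L]$,
\[
U=U_0+\Lambda W^\epsilon+o_{\mathbb P}(1+\Lambda).
\]
Here the processes $W^\epsilon$ are tight in $C[0,L]$. They converge in law to $W_{\theta,1-\theta}$ along every sequence on which $m^{-3}\epsilon^{-2}/\Lambda^2\to\theta$. If $\cO=\emptyset$, then $U=U_0+o_{\mathbb P}(1)$.
\end{lemma}

\begin{proof}
Put $\delta_\Z=(mh)^{-1/2}$ and $\delta_\X=(nh)^{-1/2}$. Then
\[
\delta_\X\le\delta_\Z\le h^\gamma,\qquad h\Lambda^2=\delta_\Z^6+\delta_\Z^2\delta_\X^2 .
\]
Let $\varphi(X)=\int_0^Xq(ht)\,dt$ and $\bar\zeta=\varphi_*\nu_\Z-dX$. The measure $\bar\zeta$ comes from uniform points on a circle, so its law is invariant under every reflection. Define $\bar\xi$ in the same way from $p$ and $\nu_\X$. Let $\Omega$ be the event that
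\[
|\bar\zeta(I)|\le\delta_\Z\log(1/h),\qquad|\bar\xi(I)|\le\delta_\X\log(1/h)
\]
for all intervals $I$ of length at most one. Bernstein's inequality, applied on a grid of polynomial size, shows that $\mathbb P(\Omega^c)$ decays faster than every power of $h$.

On $\Omega$, integration by parts shows that $\zeta$ and its restrictions to intervals have norm $\prec\delta_\Z$. The same holds for $\xi$ with $\delta_\X$. By \eqref{eq:freeze},
\[
U=U_0+\Psi+o(1),\qquad\text{where }\ \Psi(x)=\int_0^{x/h}\rho^{hX}[\omega](X)\,dX .
\]
Let $\Psi_{ij}$ be the contribution of $\rho_{ij}$ to $\Psi$.

\emph{Step 1: the mean.} Fix $X_0$, and let $\varphi_0$ be the affine map tangent to $\varphi$ at $X_0$. We have $\int f\,d\zeta=\int(f/\varphi')\circ\varphi^{-1}d\bar\zeta$. Define $\zeta^*$ by the same formula with $\varphi_0$ in place of $\varphi$, and define $\xi^*$ likewise.

For a test function supported near $X$ with $\|f\|_{C^2}\le1$, the two integrands differ in $C^1$ by at most $Ch(1+|X-X_0|^2)$. Hence $\|\omega-\omega^*\|_{X_0}\prec h\delta_\Z$ on $\Omega$. The joint law of $\omega^*$ and $1_\Omega$ is invariant under reflection about $X_0$, so
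\[
\E\big[1_\Omega\,\rho^{hX_0}[\omega^*](X_0)\big]=0.
\]
Apply \eqref{eq:loc} and integrate over $X_0$. This gives $\E[1_\Omega\Psi(x)]\prec\delta_\Z$, uniformly in $x$.

\emph{Step 2: terms with no net push.} Suppose $H^x_{ij}=0$ for all $x$. We claim that $\Psi_{ij}\prec\delta_\Z$ uniformly on $\Omega$.

Split each argument of $\rho_{ij}$ into its restrictions to unit cells. Up to an error smaller than every power of $h$, only tuples of cells within $\log^2(1/h)$ of $X$ contribute at $X$. The total number of such tuples is $\prec1/h$. For each tuple, replace the parameter $hX$ by its value at the first cell, at a cost $\prec h\delta_\Z$. The resulting integrand has integral zero over $\R$. So only the tuples near an endpoint of $[0,x/h]$ remain, and their number is $\prec1$. This proves the claim.

The claim applies to $\Psi_{10},\Psi_{01},\Psi_{20}$ and $\Psi_{02}$. If $\cO=\emptyset$, it applies to every term. The terms of degree above a fixed $d>2/\gamma$ contribute $\prec\delta_\Z^d/h$ in total. This proves the last assertion of the lemma.

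\emph{Step 3: the remainder.} Put $V=\Psi_{30}+\Psi_{11}$ and
\[
Q=1_\Omega\Big(\Psi-\Psi_{30}-\sum_{i+j\le2}\Psi_{ij}\Big).
\]
By \eqref{eq:loc}, the derivative of $\rho^x[\omega](X)$ in a direction $\dot\omega$ is bounded by $C\|\dot\omega\|_X$ on a fixed ball. Apply Cauchy's estimates to this derivative. For the terms kept in $Q$, we find that the derivative in a direction $\dot\zeta$ is $\prec(\delta_\Z^3+\delta_\Z\delta_\X)\|\dot\zeta\|_X$. The derivative in a direction $\dot\xi$ is $\prec\delta_\Z^2\|\dot\xi\|_X$.

When one landmark moves, the integral of $\|\dot\zeta\|_X$ over a period is $O(\delta_\Z^2)$. When one sample moves, that of $\|\dot\xi\|_X$ is $O(\delta_\X^2)$. If both configurations lie in $\Omega$, then $Q(x)$ changes by $\prec\delta_\Z^2(\delta_\Z^3+\delta_\Z\delta_\X)$ in the first case, and by $\prec\delta_\X^2\delta_\Z^2$ in the second.

Let $Q^{(k)}$ be obtained by resampling the $k$-th of the $m+n$ points. For $l\ge2$, Burkholder's inequality for the Doob martingale gives
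\begin{align*}
\|Q(x)-\E Q(x)\|_{L^l}^2&\le C_l\sum_k\|Q(x)-Q^{(k)}(x)\|_{L^l}^2\\
&\prec m\delta_\Z^4(\delta_\Z^3+\delta_\Z\delta_\X)^2+n\delta_\X^4\delta_\Z^4\le C\delta_\Z^2\Lambda^2 .
\end{align*}
The event $\Omega^c$ is negligible here, since all quantities are polynomially bounded. Take $l>2/\gamma$ and use a union bound over the multiples of $h$ in $[0,L]$. On this grid, $Q-\E Q=o_{\mathbb P}(\Lambda)$ uniformly.

The polynomial $V$ is also defined, and polynomially bounded, off $\Omega$. Between grid points, $\Psi$ varies by $\prec\delta_\Z$. Steps 1--3 therefore give the stated expansion, with $W^\epsilon$ the linear interpolation of $(V-\E V)/\Lambda$ on the grid.

\emph{Step 4: cumulants.} For a step function $\phi$ on $[0,L]$ with $\|\phi\|\le1$, put $V_\phi=\int\phi\,dV$. We claim that its cumulants satisfy
\begin{equation}\label{eq:cum}
|\operatorname{cum}_l(V_\phi)|\le C_l\,\Lambda^lh^{l/2-1}|\operatorname{supp}\phi|,\qquad l\ge2 .
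\end{equation}
Write $\zeta$ as the sum over the landmarks of the independent measures $\delta_\Z^2\,q(z_k)^{-1}\delta_{z_k/h}$, periodized and centered. Do the same for $\xi$, and expand the cumulant multilinearly. A term vanishes if some index occurs only once. It also vanishes if the $l$ kernels split into two groups with no common index.

Consider one of the remaining index patterns, and at first ignore all centerings. A landmark index occurring $r\ge2$ times has at most $m$ values, carries the factor $\delta_\Z^{2r}$, and is integrated against a density at most $Ch$. It thus contributes at most $C\delta_\Z^{2r-2}\le C\delta_\Z^r$. The same holds for sample indices, with $\delta_\X$. Each kernel therefore accounts for $\delta_\Z^3$ or $\delta_\Z\delta_\X$, and both are at most $\Lambda h^{1/2}$. The kernels decay exponentially and the pattern is connected, so the remaining spatial integral is at most $C|\operatorname{supp}\phi|/h$.

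The centerings, both in the measures and in the cumulant, replace some occurrences of a point by independent copies. Each new copy brings a factor $Ch$. It creates at most one new connected component, which brings a factor at most $C/h$. So the same bound holds for these terms, and \eqref{eq:cum} follows.

\emph{Step 5: the variance.} For $l=2$, patterns in which an index occurs more than twice contribute $o(\Lambda^2)$. The other patterns are pairings. Up to $o(\Lambda^2)$, they are computed from the covariance
\[
\delta_\Z^2\big(q(hY)^{-1}\delta(Y-Y')-h\big)
\]
of $\zeta$ on the rescaled circle, and from its analogue for $\xi$. The terms $\Psi_{30}$ and $\Psi_{11}$ are uncorrelated.

Suppose first that all variables are paired across the two kernels. There are six such pairings for $\Psi_{30}$ and one for $\Psi_{11}$. Terms containing the constant $-h$ are then of lower order. By dominated convergence and Lemma \ref{lem:coef}, these pairings give
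\begin{equation}\label{eq:var}
\int_0^L\phi^2\Big(\frac{\delta_\Z^6}{h}\,\frac{\sigma_3^2}{q^3}+\frac{\delta_\Z^2\delta_\X^2}{h}\,\frac{\sigma_2^2}{pq}\Big)dx+o(\Lambda^2).
\end{equation}
Every other connected pairing joins two variables inside each cubic kernel. Its leading coefficient contains $\int H^x_{30}(0,t,t)\,dt$, which vanishes by oddness. So $\operatorname{Var}V_\phi$ equals \eqref{eq:var}.

By \eqref{eq:cum} and \eqref{eq:var}, the finite-dimensional distributions of $W^\epsilon$ have the stated Gaussian limits. The cases $l=2,4$ of \eqref{eq:cum} give $\E|W^\epsilon(x)-W^\epsilon(y)|^4\le C|x-y|^2$ for grid points, and hence for all points. Kolmogorov's criterion gives tightness.
\end{proof}

\subsection{Proof of Theorem \ref{thm:crit}}

In case (a), Lemma \ref{lem:law} shows that $U$ converges in law to $U_0+W_{A,B}$. The claim follows from Lemma \ref{lem:op} and the continuity of $U\mapsto R_U$.

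Now let $\Lambda\to\infty$. Take an interval $I\subset\cO$ with consecutive thirds $I_-,I_0,I_+$. For $x\in I_0$, define on the line
\[
v(y)=2\int_x^y\int_x^te^{U(t)-U(s)}\,ds\,dt .
\]
Then $v\ge0$, $v(x)=0$ and $\cL_Uv=1$. By \eqref{eq:fact}, $Tv\le v+2\epsilon$. Outside $I$, we have $v\ge M_I$, where
\[
M_I=\min\Big\{\iint_{s<t\text{ in }I_+}e^{U(t)-U(s)},\ \iint_{t<s\text{ in }I_-}e^{U(t)-U(s)}\Big\}.
\]
Markov's inequality gives
\begin{equation}\label{eq:trap}
T^j1_I(x)\ge1-2j\epsilon/M_I\qquad(x\in I_0,\ j\ge0).
\end{equation}

By Lemma \ref{lem:law}, every sequence has a subsequence along which $U/\Lambda$ converges in law to some $W_{\theta,1-\theta}$. Along it, $\Lambda^{-1}\log M_I$ converges in law to the smaller of two numbers: the largest rise of the limit in $I_+$, and its largest fall in $I_-$. Both are almost surely positive, because $\sigma_2,\sigma_3>0$ on $I$. Hence $M_I\to\infty$ in probability. Since $I$ can be arbitrarily short, \eqref{eq:trap} proves (b).

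In case (c), the same argument shows that $M_I$ exceeds any fixed power of $1/\epsilon$ with probability tending to one. Choose $J$ disjoint intervals in $\cO$. With probability tending to one, each has a sample in its middle third. Put
\[
s=\epsilon^{b+1}/n,\qquad \mathbf G=s\big(I-(1-s)\bar{\mathbf M}_\alpha\big)^{-1}.
\]
Decomposing at the first visit to $j$ gives $\mathbf G_{ij}\le\mathbf G_{jj}$. For a sample $x_i\in I_0$, \eqref{eq:trap} gives $\sum_{x_j\in I}\mathbf G_{ij}\ge1-2\epsilon/(sM_I)$. Summing over the intervals, we obtain
\[
\sum_\lambda\frac{s}{1-(1-s)\lambda}=\operatorname{tr}\mathbf G\ge J-o_{\mathbb P}(1),
\]
where $\lambda$ runs over the eigenvalues of $\bar{\mathbf M}_\alpha$. Each summand has modulus at most one. The summands with $|1-\lambda|>\epsilon^b$ contribute at most $2\epsilon$ in total. So at least $J$ eigenvalues satisfy $|1-\lambda|\le\epsilon^b$. \qed

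\subsection{Proof of Theorem \ref{thm:main}}

If $\Lambda\to0$, then $U\to U_0$ in probability by Lemma \ref{lem:law}. Lemma \ref{lem:op} then gives consistency.

Otherwise, pass to a subsequence on which either Theorem \ref{thm:crit}(a) applies with $A+B>0$, or Theorem \ref{thm:crit}(b) applies. Let $\mu\ne0$ be an eigenvalue of $-\cL_{U_0}$, with finite-dimensional eigenspace $\mathcal E$. Every nonzero $f\in\mathcal E$ is smooth and, by uniqueness for the differential equation, is not constant on any interval. Since $\widehat R_\epsilon$ is a contraction, recovery at $\mu$ would imply
\begin{equation}\label{eq:rec}
\min_{f\in\mathcal E,\ \|f\|=1}\Big\|\widehat R_\epsilon f-\frac f{1+\mu}\Big\|\to0\quad\text{in probability}.
\end{equation}

In the first case, $W_{A,B}$ is almost surely not $C^1$ on any subinterval of $\cO$. A smooth function in the range of $R_{U_0+W_{A,B}}$ must therefore have zero derivative on $\cO$. So the limit differs from $R_{U_0}$, and the left-hand side of \eqref{eq:rec} converges in law to a positive random variable.

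In the second case, $\widehat R_\epsilon f(x)\to f(x)$ for all $f\in C(\M)$ and $x\in\cO$, which rules out consistency. Choose finitely many points of $\cO$ at which no nonzero element of $\mathcal E$ vanishes simultaneously. Evaluating at these points contradicts \eqref{eq:rec}. \qed

\subsection{Proof of Theorem \ref{thm:exc}}

Part (a) follows from Lemma \ref{lem:op} and the last assertion of Lemma \ref{lem:law}.

In part (b), $\varphi_*\nu_\Z$ is the normalized counting measure of a lattice with spacing $(mh)^{-1}\le h^{2\gamma}$. By Poisson summation,
\[
\Big|\int f\,d\zeta\Big|\le C_lh^{2\gamma l}\|f\|_{C^l}
\]
for every $l\ge2$ and every $f$ supported in an interval of length two. In $t_\omega$, the measure $\zeta$ is integrated only against kernels whose derivatives all have Gaussian bounds. Hence $t_{(\zeta,\xi)}-t_{(0,\xi)}=O(h^2)$ in the sense of Lemma \ref{lem:ker}. By \eqref{eq:stab}, replacing $\zeta$ by zero changes $U$ by $O(h)$.

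Now repeat Steps 1--3 in the proof of Lemma \ref{lem:law} with $\zeta=0$. Then $V=0$, and moving one sample changes $Q$ by $\prec\delta_\X^4$. Therefore
\[
\|Q(x)-\E Q(x)\|_{L^l}\prec\sqrt n\,\delta_\X^4=n^{-3/2}\epsilon^{-1}\le\epsilon^{3\gamma/2}.
\]
The same union bound gives $U\to U_0$ in probability, and Lemma \ref{lem:op} concludes the proof. \qed

\section{Conclusion}

On a closed curve seen through two different metrics, covering the curve with random landmarks does not make LAD consistent. The exact requirement is $m\gg\max\{\epsilon^{-2/3},\,n^{-1}\epsilon^{-3/2}\}$, and the obstruction is a Brownian potential that no $\alpha$-normalization removes. The results concern Gaussian kernels, landmarks independent of the samples, and a one-dimensional common manifold. They are asymptotic, and we have not examined numerically the sample sizes at which the trapping becomes visible.

\end{document}
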